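# Boosting with continuous hypotheses and the exact Hoeffding bound for martingales

Claude

*Autonomous unpublished manuscript*

**Keywords:** Boosting; Drifting game; Martingale; Tail bound

**Abstract.** We study boosting when the weak hypotheses have a known edge and make predictions in $[-1,+1]$. We solve the underlying drifting game exactly, for every edge, margin and number of rounds; an exact solution was previously known for edge zero. This gives an efficient minimax booster. It also determines the best possible form of Hoeffding's inequality for martingales, namely the largest probability that $n$ variables in $[0,1]$, each with conditional mean at most $p$, have sum at least $x$. From this we derive the best possible multiplicative Chernoff bounds for martingales, in closed form, at every integer threshold and in both tails. We also show that the best constant in the comparison with binomial tails is $2$, and we find the exact constant in the large deviation regime. The main tool is an exchange argument for randomized roundings.

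## 1. Introduction

We study how small a booster can make the training error of a majority vote. In each round, the booster weights the training examples, and an adversarial weak learner returns a hypothesis with edge at least $\delta$ under those weights. The hypotheses are *continuous*: they take values in $[-1,+1]$, with the magnitude expressing confidence [13].

For hypotheses with values in $\{-1,+1\}$, the problem was solved by Freund's boost-by-majority algorithm [6], whose error is a binomial tail. Schapire [12] formulated the continuous problem as a *drifting game* and approximated its value numerically. Mukherjee and Schapire [11] solved that game for $\delta=0$, the case that arises in learning with expert advice. Boosting needs $\delta>0$, and to our knowledge no exact solution was known for any nonzero edge.

The same question has a longer history in probability. Suppose $X_1,\dots,X_n$ take values in $[0,1]$, and each has conditional mean at most $p$ given the past. How large can $\Pr[X_1+\dots+X_n\ge x]$ be? The answer is the value of the drifting game with $p=(1-\delta)/2$. Hoeffding's inequality [7] bounds it from above, and Bentkus [2] determined it at integer $x$ to within a factor of $e$.

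In this paper we determine it exactly, for all $n$, $p$ and real $x$. For an integer threshold $k>np$ the answer is

$$
\mathsf E\Big[(B_n-k+1)^+\prod_{i=0}^{n-1}\omega(1+B_i-ip)\Big],
\qquad
\omega(y)\triangleq\min\Big\{1,\frac{y^+}{p\,(y^++1-p)}\Big\}. \tag{1}
$$

Here $y^+=\max\{y,0\}$, and $B_i$ counts the heads in the first $i$ tosses of a coin of bias $p$. Section 3 describes the extremal process and the booster's weights. The upper bounds are proved in Section 4 and the matching lower bounds in Section 5.

The analysis in [11] shows that the potential is convex between consecutive points of a fixed lattice. With a nonzero edge the potential has concave corners off that lattice, so we need a different argument. In Section 6 we view each round as a randomized rounding onto a shifted grid, and we study what happens when two roundings are exchanged.

Section 7 applies the solution to processes in which only the *sum* of the conditional means is constrained. This is the setting of the multiplicative Chernoff bounds for martingales, due to Freedman [5]. We find their best possible forms in both tails.

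Our results also measure the cost of continuous predictions. At integer thresholds the minimax error is at most twice that of boost-by-majority, and for no edge can the factor $2$ be lowered. The equivalence of continuous and abstaining predictions found in [11] fails for every positive edge.

*Other related work.* For $p=1/2$, the tail problem was also solved by Bentkus [1] at lattice points and by Dzindzalieta [4] at all real thresholds. Talagrand [14] found a factor missing from Hoeffding's inequality for independent variables. Vovk [15] treats Hoeffding's inequality as a statement about games. Luo and Schapire [10] analyze drifting games through convex relaxations. Wang and Kohn [16] give potentials for the continuous boosting game that are asymptotically optimal as the edge tends to zero. Our extremal process is a relative of the bold play of Dubins and Savage [3], and we follow their general method of verifying a strategy through a supermartingale.

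## 2. Boosting model

The game is played by a booster and a weak learner on $m$ examples. Its parameters are a number of rounds $T$, an edge $\delta\in(-1,1)$ and a margin $\alpha<\delta$. Round $t$ consists of two moves.

- The booster chooses a distribution $D_t$ on the examples.
- The weak learner chooses $z_1^t,\dots,z_m^t\in[-1,+1]$ with $\sum_i D_t(i)z_i^t\ge\delta$. Here $z_i^t$ is the label of example $i$ times the prediction of the weak hypothesis on it.

The booster's loss is the fraction of examples with $\frac1T\sum_t z_i^t\le\alpha$. For $\alpha=0$ this is the training error of the unweighted vote, with ties counted as mistakes. For $\delta=0$ it is the game analyzed in [11], with experts in place of examples.

## 3. Choosing weights

We first put the game in a convenient form and recall the binary case. We then define the potential for continuous hypotheses and state our main results.

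### 3.1. Drifting games

Throughout, $p=(1-\delta)/2$ and $q=1-p$. The *error* of an example in round $t$ is $X_t=(1-z^t)/2\in[0,1]$, so the weak learner must keep the weighted error at most $p$. Write $S_t=X_1+\dots+X_t$. The *gap* of the example is

$$G_t=g+tp-S_t,$$

where the initial gap is $g=T(\delta-\alpha)/2$. In each round the gap changes by an amount in $[-q,p]$. The example counts toward the loss exactly when $G_T\le0$.

A *$p$-process* is a sequence of $[0,1]$-valued random variables $X_t$, adapted to a filtration $(\mathcal F_t)$, with $\mathsf E[X_t\mid\mathcal F_{t-1}]\le p$. We use the notation $S_t$ and $G_t$ for such processes too. By *stage $n$* we mean the moment when $n$ rounds remain.

### 3.2. Boosting with binary hypotheses

When errors lie in $\{0,1\}$, the gap moves from $g$ to $g-q$ or to $g+p$. The potential at stage $n$ is $\Pr[B_n\ge g+np]$. Boost-by-majority weights an example by the difference between the next stage's potentials at these two destinations [6,12].

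### 3.3. Drifting games for continuous hypotheses

A continuous adversary can improve on the binary moves in two ways. It can avoid overshooting a gap of zero. It can also give itself exactly the fractional part of the error that it still needs. We will show that nothing else helps.

Let $\langle x\rangle$ be the number in $(0,1]$ that differs from $x$ by an integer. The *phase* of $g$ at stage $n$ is $\langle g+np\rangle$. For a function $u$ and points $a<c$ with $c>0$, let $u[a,c]$ be the affine function that agrees with $u$ at $a^+$ and at $c$.

Set $u_n(g)=1$ for all $n$ and all $g\le0$, and set $u_0(g)=0$ for $g>0$. For $n\ge1$ and $g>0$, let $f$ be the phase of $g$ at stage $n$, and define

$$
g^\uparrow\triangleq\begin{cases}g+p&\text{if } f\ge p,\\ g+p-f&\text{if } f<p,\end{cases}
\qquad
\ell_{n,g}\triangleq u_{n-1}[g-q,\,g^\uparrow],
\qquad
u_n(g)\triangleq\ell_{n,g}(g). \tag{2}
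$$

This recurrence describes a $p$-process, which we call the *bold process*. From a gap $g>0$ it moves to $(g-q)^+$ or to $g^\uparrow$, with the probabilities that make the expected gap equal to $g$. Once the gap is $0$, it takes $X_t=p$ in every round. All its conditional means equal $p$. Started from $g>0$ at stage $n$, it ends with gap $0$ with probability $u_n(g)$. In particular, $0\le u_n\le1$.

**Algorithm 1** Booster for continuous hypotheses

> **Require:** $\delta$—edge, $\alpha$—margin, $T$—number of rounds
> $g_i\leftarrow T(\delta-\alpha)/2$ for each example $i$
> **for** $n=T$ down to $1$ **do**
> &emsp;For each $i$, set $w_i\leftarrow-(\text{slope of }\ell_{n,g_i})$ if $g_i>0$, and $w_i\leftarrow0$ otherwise
> &emsp;Play the distribution proportional to $w$ (any distribution if $w=0$)
> &emsp;Receive $z_1,\dots,z_m$ from the weak learner
> &emsp;For each $i$, set $g_i\leftarrow g_i+(z_i-\delta)/2$
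> **end for**

**Theorem 1** (*Boosting with continuous hypotheses*). *Let $g=T(\delta-\alpha)/2$. The loss of Algorithm 1 is at most $u_T(g)$, and each of its weights can be computed with $O(T^2)$ arithmetic operations. Against any booster, the weak learner can force a loss of at least $u_T(g)-T/m$.*

**Theorem 2** (*Exact Hoeffding bound*). *For every $p$-process and every $g>0$,*

$$\Pr\Big[\max_{t\le n}\,(S_t-tp)\ge g\Big]\le u_n(g).$$

*The bold process satisfies $\Pr[S_n\ge np+g]=u_n(g)$. Hence, for every real $x$, the maximum of $\Pr[S_n\ge x]$ over all $p$-processes is $u_n(x-np)$.*

The recurrence (2) can be solved in terms of coin tosses.

**Theorem 3** (*Value of the game*). *Let $x>np$ and $f=\langle x\rangle$. If $f\ge p$, then*

$$u_n(x-np)=\frac1f\,\mathsf E\Big[(B_n+f-x)^+\prod_{i=0}^{n-1}\omega(f+B_i-ip)\Big].$$

*In particular, the value at an integer threshold is given by (1).*

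When $f<p$, unrolling (2) expresses the value through at most $n$ values at integer thresholds.

## 4. Analysis of drifting games for continuous hypotheses

The upper bounds follow from one geometric fact, which we prove in Section 6.

**Theorem 4** (*Supporting lines*). *For every $n\ge1$ and $g>0$, the line $\ell_{n,g}$ is non-increasing, and $u_{n-1}\le\ell_{n,g}$ on all of $[g-q,g+p]$.*

**Proof of the upper bound in Theorem 1.** By Theorem 4 the weights are non-negative, and

$$u_{n-1}\Big(g_i+\frac{z_i-\delta}2\Big)\le u_n(g_i)-w_i\,\frac{z_i-\delta}2 .$$

This also holds when $g_i\le0$, since the right side is then $1$. The weak learner's constraint gives $\sum_iw_i(z_i-\delta)\ge0$, so the average potential never increases. It starts at $u_T(g)$ and ends at the booster's loss.

Evaluating (2) only involves points of phase $f$ or $1$ within distance $T$ of the starting point. There are $O(T)$ such points at each stage, which gives the running time. □

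**Proof of Theorem 2.** Suppose $G_{t-1}>0$, and let $\ell=\ell_{n-t+1,\,G_{t-1}}$. Since $\mathsf E[G_t\mid\mathcal F_{t-1}]\ge G_{t-1}$, Theorem 4 gives

$$\mathsf E[u_{n-t}(G_t)\mid\mathcal F_{t-1}]\le\ell(G_{t-1})=u_{n-t+1}(G_{t-1}).$$

If $G_{t-1}\le0$, the right side is $1$ and the inequality is trivial. Thus $u_{n-t}(G_t)$ is a non-negative supermartingale that equals $1$ whenever $G_t\le0$. Stopping at the first such time proves the bound. The statement about the bold process was noted in Section 3.3. □

### 4.1. Evaluating the potential

A *grid* is a set of the form

$$\Gamma(c)\triangleq\{0\}\cup\{y>0:\ y-c\in\mathbb Z\}.$$

The *interpolant* of a function on a grid agrees with the function on the grid and is affine between consecutive grid points. To *round* $y\ge0$ to a grid is to move it at random to one of the two grid points enclosing it, with mean $y$.

**Proof of Theorem 3.** Let $\Gamma_i=\Gamma(f-ip)$. Its positive points are those of phase $f$ at stage $i$. Let $Z_0=f$, and obtain $Z_{i+1}$ by rounding $Z_i$ to $\Gamma_{i+1}$. We claim that the interpolant of $u_i$ on $\Gamma_i$ is

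$$h\mapsto\mathsf E(Z_i-h)^+/f. \tag{3}$$

This is clear for $i=0$. Since $f\ge p$, the recurrence (2) says that $u_{i+1}$ agrees on $\Gamma_{i+1}$ with the interpolant of $u_i$ on $\Gamma_i$. For $h\in\Gamma_{i+1}$, the function $y\mapsto(y-h)^+$ is affine between consecutive points of $\Gamma_{i+1}$, so $\mathsf E(Z_{i+1}-h)^+=\mathsf E(Z_i-h)^+$. Moreover, $\mathsf E(Z_{i+1}-h)^+$ is affine in $h$ between these points. The claim follows by induction.

From $y>0$, the chain $Z$ moves to $y+q$ with probability $\min\{p,y/(y+q)\}=p\,\omega(y)$, and otherwise to $(y-p)^+$. It is absorbed at $0$. A path of $Z$ that stays positive therefore has the probability of the same path of $f+B_i-ip$, multiplied by $\prod_{i<n}\omega(f+B_i-ip)$. Other paths contribute nothing to either expectation. Evaluating (3) at $i=n$ and $h=x-np$ finishes the proof. □

The formula simplifies when $p$ or $q$ is the reciprocal of an integer. We use the hitting time theorem [8]. It says that a walk started at an integer $s\ge1$, with i.i.d. integer steps that are at least $-1$, first hits $0$ at time $t$ with probability $s/t$ times the probability of being at $0$ at time $t$.

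**Corollary 1.** *Let $r\ge2$ and $k\ge0$ be integers.*

(a) *If $p=1/r$ and $k>np$, then*

$$u_n(k-np)=\mathsf E(B_n-k+1)^+-\sum_{1\le j\le n/r}\frac{\Pr[B_{rj}=j-1]}{j}\;\mathsf E(B_{n-rj}-k+j)^+ .$$

(b) *If $q=1/r$ and $g=nq-k>0$, then*

$$u_n(g)=\sum_{j=0}^k\frac{g}{g+j}\,\Pr\big[\mathrm{Bin}(r(g+j),\,q)=j\big].$$

**Proof.** In (a), the product in (1) is the indicator that the walk $r(1+B_i-ip)$ has not hit $0$. This walk starts at $r$ and has steps $-1$ and $r-1$. It first hits $0$ at time $rj$ with probability $\Pr[B_{rj}=j-1]/j$. Subtract the contribution of these paths from $\mathsf E(B_n-k+1)^+$.

In (b), the phase is $1$. For the bold process, $rG_t$ is a walk with steps $-1$ and $r-1$, the latter having probability $q$. It can first hit $0$ only at the times $r(g+j)$, and such a time is at most $n$ exactly when $j\le k$. □

### 4.2. Comparison with binary and abstaining hypotheses

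At an integer threshold $k$, the value for binary hypotheses is $\Pr[B_n\ge k]$. Bentkus [2] showed that the continuous value is at most $e$ times as large.

**Theorem 5** (*Cost of continuous predictions*). *For integers $k$ with $np<k\le n$, let $R(n,k)=u_n(k-np)/\Pr[B_n\ge k]$.*

(a) *For every $p$, $\sup_{n,k}R(n,k)=2$.*

(b) *If $n\to\infty$ and $k/n\to\theta\in(p,1)$, then*

$$R(n,k)\to\frac1{1-\rho}\;\mathsf E\prod_{i=0}^\infty\omega(1+B^\theta_i-ip),\qquad\rho\triangleq\frac{p(1-\theta)}{q\,\theta},$$

*where $B_i^\theta$ counts the heads of a coin of bias $\theta$.*

**Proof.** (a) Run the bold process from the gap $g=k-np$. Given its trajectory, draw independent Bernoulli variables $\xi_t$ with means $X_t$. Unconditionally the $\xi_t$ are i.i.d. with mean $p$, because each has conditional mean $p$ given the earlier $X$'s and $\xi$'s.

Jogdeo and Samuels [9] proved that if a sum of independent Bernoulli variables has an integer mean, then that mean is a median. We have $S_n=k$ with probability $u_n(g)$. Hence $\Pr[B_n\ge k]\ge u_n(g)/2$.

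Now take $k=\lfloor np\rfloor+1$, so that $g\le1$ and $\Pr[B_n\ge k]\to1/2$. By (3) and $\mathsf EZ_n=1$,

$$1-u_n(g)=\mathsf E\min\{Z_n,g\}\le\Pr[Z_n>0].$$

The non-negative martingale $Z$ converges almost surely, and each of its steps between positive points has length $p$ or $q$. So it is almost surely absorbed, and $u_n(g)\to1$.

(b) The ratio $\Pr[B_n=k+j]/\Pr[B_n=k]$ tends to $\rho^j$. For large $n$ it is at most $\rho_1^j$ for all $j\ge0$, with a fixed $\rho_1<1$.

Fix $j$ and condition on $B_n=k+j$. Any fixed number $L$ of initial tosses converge in law to independent tosses of bias $\theta$. The $i$th factor in (1) equals $1$ unless $B_i\le ip$. By Hoeffding's inequality for sampling without replacement [7], for large $n$ this event has probability at most $\exp(-i(\theta-p)^2/2)$. The sum of these bounds over $i\ge L$ tends to $0$ with $L$. So the conditional expectation of the product converges to the expectation in the statement.

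The result follows by dominated convergence, since $\sum_j(j+1)\rho^j\big/\sum_j\rho^j=1/(1-\rho)$. □

Abstaining hypotheses have errors in $\{0,\frac12,1\}$. Take $T=2$, $\alpha=0$ and any $p<1/2$. The continuous value is $u_2(1-2p)=2p$. In the abstaining game, a first error of $0$, $\frac12$ or $1$ leaves the value $p$, $2p$ or $1$, respectively. The value of that game is thus $\max\{2p-p^2,\;p+2p^2\}$, which is less than $2p$. So the two games differ for every positive edge.

## 5. Lower bounds

The weak learner imitates the bold process on each example. It needs a deterministic choice of moves that respects the booster's weights.

**Proof of the lower bound in Theorem 1.** Consider stage $n$, with gaps $g_i\ge0$ and distribution $D$. Examples with gap $0$ receive error $p$. Every other example will make one of its two bold moves.

Let $\pi_i\in[0,1]$ be a probability of choosing the move with the larger error. Both the expected weighted error and the expected total potential at stage $n-1$ are affine in $\pi$. Maximize the latter, subject to the former being at most $p$. The probabilities of the bold process are feasible and give the value $\sum_iu_n(g_i)$.

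The feasible set is a cube cut by one half-space, so some optimal $\pi$ has at most one fractional coordinate. Round that coordinate down. The constraint still holds, and the total potential falls by at most $1$. After $T$ rounds the total potential is at least $m\,u_T(g)-T$, and it equals $m$ times the loss. □

## 6. Proof of Theorem 4

We first note why the argument of [11] does not apply. For $p<1/2$, a calculation from (2) shows that the slope of $x\mapsto u_3(x-3p)$ drops by $q^2/2$ at $x=1+2p$. So the potential is in general not convex between consecutive integers or half-integers. We will use convexity only along grids, and compare different grids by exchanging roundings.

For $t\in[0,1]$, define an operator $K_t$ on functions on $[0,\infty)$ by $K_tu(0)=u(0)$ and

$$K_tu(g)\triangleq u[g+t-1,\,g+t](g)\qquad(g>0).$$

Thus $K_tu(g)$ is the value at $g$ of the interpolant of $u$ on $\Gamma(g+t)$. It is also the expectation of $u$ after rounding $g$ to that grid. The rounding moves up to $g+t$ with probability

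$$\kappa_t(g)=\min\Big\{1-t,\ \frac g{g+t}\Big\}.$$

The first term is the minimum when $g+t\ge1$, and the second when $g+t\le1$. Each $K_t$ preserves pointwise inequalities. We call $u$ *grid-convex* if its interpolant on every grid is convex.

**Lemma 1** (*Exchange*). *Let $u$ be grid-convex and let $s,t\in[0,1]$.*

(a) *$K_tu$ is grid-convex.*

(b) *If $s+t\le1$, then $K_sK_tu\ge K_{s+t}u$.*

(c) *If $s\ge t$, then $K_sK_tu\ge K_tK_su$.*

**Proof.** Fix $g>0$ and put $c=g+s+t$. On $\Gamma(g+s)$, the function $K_tu$ agrees with the convex interpolant of $u$ on $\Gamma(c)$. This proves (a), and (b) follows by Jensen's inequality.

For (c), both sides at $g$ are expectations of $u$ under laws with mean $g$ supported on $\{(c-2)^+,(c-1)^+,c\}$. If $c\le1$, this set has two points and the laws coincide.

If $c>1$, it consists of three points of $\Gamma(c)$. A law with the given mean is then determined by its mass at $c$, and by convexity the expectation of $u$ is non-decreasing in that mass. So we must show

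$$\kappa_s(g)(1-t)\ge\kappa_t(g)(1-s).$$

If $g+s\ge1$, this holds because $\kappa_s(g)=1-s$ and $\kappa_t(g)\le1-t$. Otherwise $\kappa_s(g)=g/(g+s)$ and $\kappa_t(g)=g/(g+t)$, and it holds because

$$(1-t)(g+t)-(1-s)(g+s)=(s-t)(c-1)\ge0.\qquad\square$$

At a given stage, call a positive point *long* if its phase is at least $p$, and *short* otherwise. Let $v_n\triangleq K_p^nu_0$. The moves from a long point preserve its phase or end at $0$. Hence $u_n=v_n$ at $0$ and at all points that are long at stage $n$.

The function $u_0$ is grid-convex, so every $v_n$ is too. The interpolants of $v_n$ are convex and bounded on $[0,\infty)$, and are therefore non-increasing.

**Lemma 2.** *Let $g>0$ have phase $\varphi$ at stage $n$, and let $t\in[0,1]$.*

(a) *If $t\ge p$, then $K_tv_n(g)\ge v_n(g)$.*

(b) *If $t\le q$ and $\varphi+t\le1$, then $K_tv_n(g)\ge v_n(g)$.*

(c) *If $\varphi=1$, then $K_pv_n(g)=v_n(g)$.*

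**Proof.** Repeated use of Lemma 1(c) gives

$$K_sv_n\ge K_p^nK_su_0\qquad\text{for }s\in[p,1]. \tag{4}$$

For $h>0$, the value $K_su_0(h)$ is $s/(h+s)$ if $h+s\le1$, and $0$ otherwise. In particular $K_su_0\ge u_0$, which proves (a), and also (b) for $n=0$.

For (b) with $n\ge1$, Lemma 1(b) and (4) give

$$K_tv_n(g)\ge K_{p+t}v_{n-1}(g)\ge K_p^{n-1}K_{p+t}u_0(g).$$

It suffices to show that $K_{p+t}u_0(h)\ge K_pu_0(h)$ for each $h>0$ reached from $g$ by $n-1$ roundings $K_p$. Such a point has $\langle h+p\rangle=\varphi$. If $h+p>1$, then $K_pu_0(h)=0$. Otherwise $h+p+t=\varphi+t\le1$, and $(p+t)/(h+p+t)\ge p/(h+p)$.

For (c), write $K_pv_n=K_p^nK_pu_0$. The positive points reached from $g$ by $n$ roundings are integers, and $K_pu_0=u_0=0$ at these points. □

We turn to the short points. Call a real number $a$ *whole* at stage $n$ if $a+np\in\mathbb Z$. For whole $a>0$ and $f\in[0,p]$, let

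$$\sigma_n(a,f)\triangleq\text{the slope of }u_n[a+f-1,\,a].$$

By Lemma 2(c), the line $u_n[a-q,a+p]$ passes through $(a,u_n(a))$, so its slope is $\sigma_n(a,p)$. By Lemma 2(b), applied at $a+p$ with $t=q$, we have $u_n(a+p)\le u_n[a,a+1](a+p)$. Hence

$$\sigma_n(a,p)\le\sigma_n(a+1,0)\le0. \tag{5}$$

Next let $n\ge1$, and let $a$ be whole at stage $n$ with $a+p>0$. Then $a+p$ is whole at stage $n-1$. For $f\in[0,p]$ with $a+f\ge0$,

$$u_n(a+f)=u_{n-1}(a+p)-(p-f)\,\sigma_{n-1}(a+p,f). \tag{6}$$

Indeed, if $a+f=0$, both sides are $1$. If $f=p$, this is Lemma 2(c). In the remaining cases it is the definition (2).

**Lemma 3.** *Let $a>0$ be whole at stage $n$.*

(a) *$\sigma_n(a,f)$ is non-decreasing in $f\in[0,p]$.*

(b) *$u_n(a+f)\le u_n(a)+f\sigma_n(a,f)$ for all $f\in[0,p]$.*

**Proof.** We use induction on $n$. For $n=0$, all the slopes vanish except $\sigma_0(1,0)=-1$, and both parts hold.

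Let $n\ge1$, $A=a+p$ and $s=\sigma_{n-1}(A,0)$. By (6),

$$u_n(a+f)-u_n(a)=fs-(p-f)\big(\sigma_{n-1}(A,f)-s\big). \tag{7}$$

*Case 1: $a\le q$.* For every $f$, the line $u_n[a+f-1,a]$ passes through $(0,1)$ and $(a,u_n(a))$. So does $u_{n-1}[A-1,A]$. Thus $\sigma_n(a,f)=s$ for all $f$, which gives (a). Part (b) follows from (7) and part (a) at stage $n-1$.

*Case 2: $a>q$.* Now $A-1>0$. Define

$$\Delta(f)\triangleq s-\sigma_{n-1}(A-1,f),\qquad\psi(f)\triangleq s-\frac{p-f}{1-f}\,\Delta(f).$$

By induction and (5), $\Delta$ is non-increasing and non-negative on $[0,p]$. The same is true of $(p-f)/(1-f)$. Therefore $\psi$ is non-decreasing.

Let $f_0=(1-a)^+$, which is less than $p$. For $f\ge f_0$, equation (6) gives

$$u_n(a)=u_{n-1}(A-1)+qs,\qquad u_n(a-1+f)=u_{n-1}(A-1)-(p-f)\big(s-\Delta(f)\big).$$

Subtracting shows that $\sigma_n(a,f)=\psi(f)$. For $f<f_0$ the chord starts at $0$, so $\sigma_n(a,f)=\psi(f_0)$. This proves (a), and shows that $\psi(f)\le\sigma_n(a,f)$ for all $f$.

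Part (b) at stage $n-1$, applied at $A-1$, gives

$$(1-f)\,\sigma_{n-1}(A,f)=u_{n-1}(A)-u_{n-1}(A-1+f)\ge s-f\big(s-\Delta(f)\big).$$

Equivalently, $\sigma_{n-1}(A,f)-s\ge f\Delta(f)/(1-f)$. Substituting in (7), we get

$$u_n(a+f)-u_n(a)\le f\psi(f)\le f\sigma_n(a,f).\qquad\square$$

**Lemma 4.** *Let $c>0$ have phase $f$ at stage $n$, and let $a=c-f$.*

(a) *If $f\ge p$, then $u_n[c-1,c]$ is non-increasing and is at least $u_n$ on $[c-1,c]$.*

(b) *If $f<p$ and $a>0$, the same holds for $u_n[c-1,a]$.*

**Proof.** Call the line $\ell$. In (a) it extends a piece of an interpolant of $v_n$, so it is non-increasing. In (b) its slope is $\sigma_n(a,f)$, which is at most $0$ by Lemma 3(a) and (5). If $c\le1$, then $\ell(0)=1$, and so $\ell\ge u_n$ on $(-\infty,0]$. It remains to consider points $h>0$ of $[c-1,c]$.

(a) At the endpoints there is equality, so let $c-1<h<c$ and put $t=c-h$. Then $\ell(h)=K_tv_n(h)$.

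Suppose $h$ is long. If $t\ge p$, apply Lemma 2(a). If $t<p$, the phase of $h$ is $f-t\ge p$. Then $t\le q$, and Lemma 2(b) applies.

Suppose $h$ is short, so that $h=a+\varphi$ with $0<\varphi<p$. If $n=0$, then $u_0(h)=0\le\ell(h)$. If $n\ge1$, let $\ell'=u_{n-1}[a-q,a+p]$. By (6) and Lemma 3(a), $u_n(h)\le\ell'(h)$. The line $\ell'$ agrees with $u_n$ at $a^+$ and at $a+p$. Each of these points lies in $[c-1,c]$ and is either long or $0$. Hence $\ell'\le\ell$ at both of them, and therefore at $h$.

(b) We have $\ell(h)=u_n(a)+(h-a)\sigma_n(a,f)$. There are three ranges of $h$.

- If $h=a+\varphi$ with $0\le\varphi\le f$, then $u_n(h)\le u_n(a)+\varphi\,\sigma_n(a,\varphi)$ by Lemma 3(b).
- If $a-q\le h\le a$, then $u_n(h)\le u_n(a)-(a-h)\,\sigma_n(a,p)$ by part (a) at the point $a+p$.
- If $h=a+\varphi-1$ with $f\le\varphi\le p$, then $u_n(h)=u_n(a)-(a-h)\,\sigma_n(a,\varphi)$.

In each range, Lemma 3(a) shows that the right side is at most $\ell(h)$. □

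**Proof of Theorem 4.** Apply Lemma 4 at stage $n-1$ with $c=g+p$. The phase $f$ of $c$ at that stage is the phase of $g$ at stage $n$. If $f<p$, then $a=g^\uparrow>0$. In both cases the line in the lemma is $\ell_{n,g}$. □

## 7. Exact Chernoff bounds

We now allow the conditional means to be arbitrary and adaptively chosen. Let $X_1,\dots,X_T$ be adapted with values in $[0,1]$, and put

$$\mu_t=\mathsf E[X_t\mid\mathcal F_{t-1}],\qquad M=\sum_t\mu_t .$$

Freedman [5] bounded both probabilities below by $e^{k-\lambda}(\lambda/k)^k$. We write $N_\lambda$ for a Poisson variable with mean $\lambda$.

**Theorem 6** (*Exact Chernoff bounds*). *Let $\lambda>0$, and let $k\ge0$ be an integer.*

(a) *If $k>\lambda$, then*

$$\Pr[S_T\ge k,\ M\le\lambda]\le\mathsf E(N_\lambda-k+1)^+-\sum_{1\le j<\lambda}\frac{e^{-j}j^{j-1}}{j!}\;\mathsf E(N_{\lambda-j}-k+j)^+ .$$

(b) *If $k<\lambda$ and $g=\lambda-k$, then*

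$$\Pr[S_T\le k,\ M\ge\lambda]\le\sum_{j=0}^k\frac{g\,(g+j)^{j-1}e^{-(g+j)}}{j!}.$$

*In each case the right side is the supremum of the left side over all $T$ and all processes.*

For instance, when $\lambda=1$ and $k=3$ the exact bound is $3/e-1\approx0.104$, while the usual bound is $e^2/27\approx0.274$.

The proof rests on the next lemma, which shows that the adversary gains nothing by merging several rounds into one.

**Lemma 5.** *Let $n\ge0$, $j\ge1$ and $0<g\le c$, with $c-g-jp\in\mathbb Z$. If $G$ is a random variable in $[c-1,c]$ with $\mathsf EG\ge g$, then $\mathsf Eu_n(G)\le u_{n+j}(g)$.*

**Proof.** Start the bold process from $g$ at stage $n+j$, and let $G^*$ be its gap at stage $n$. Then $\mathsf EG^*=g$ and $\mathsf Eu_n(G^*)=u_{n+j}(g)$. It suffices to find a non-increasing line $\ell$ with $\ell\ge u_n$ on $[c-1,c]$ and $\ell(G^*)\le u_n(G^*)$ surely, for then

$$\mathsf Eu_n(G)\le\ell(g)\le\mathsf Eu_n(G^*).$$

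Let $f$ be the phase of $c$ at stage $n$. It is also the phase of $g$ at stage $n+j$. If $f\ge p$, then $G^*\in\Gamma(c)$, and $\ell=u_n[c-1,c]$ works by Lemma 4(a) and grid-convexity.

Suppose $f<p$, and let $a=c-f$. Either $G^*\in\Gamma(a)$, or the process moved down by $q$ in every round and $G^*=g-jq>0$. In the latter case $G^*=a'+f-1$ for a whole point $a'$ with $0<a'\le a$.

If $a\le0$, only the first alternative occurs, and we take $\ell=u_n[a,a+1]$. This line passes through $(0,1)$, so Lemma 4(a) gives $\ell\ge u_n$ on $(-\infty,a+1]$. Grid-convexity gives $\ell\le u_n$ on $\Gamma(a)$.

If $a>0$, take $\ell=u_n[c-1,a]$, as in Lemma 4(b). By Lemma 3(a) and (5),

$$\sigma_n(a,0)\le\sigma_n(a,f)\le\sigma_n(a+1,0).$$

So $\ell$ supports the convex interpolant of $u_n$ on $\Gamma(a)$, and $\ell\le u_n$ on that grid. Chaining the same inequalities gives $\sigma_n(a',f)\le\sigma_n(a,f)$. Therefore, in the second alternative,

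$$u_n(G^*)=u_n(a')-(1-f)\sigma_n(a',f)\ge\ell(a')-(1-f)\sigma_n(a,f)=\ell(G^*).\qquad\square$$

**Proof of Theorem 6.** Fix the process, and let $r$ be a large integer. We charge step $t$ a predictable number $j_t$ of rounds, starting from a budget of $n$, and write $n_t=n-j_1-\dots-j_t$.

(a) Take $p=1/r$, $n=\lceil r\lambda\rceil+T$ and $j_t=\lceil r\mu_t\rceil$. Let $G_t=k-S_t-n_tp$. Then $G_t\in[c-1,c]$ for $c=G_{t-1}+j_tp$.

(b) Take $q=1/r$, $n=\lfloor r\lambda\rfloor-T$ and $j_t=\min\{\lfloor r\mu_t\rfloor,n_{t-1}\}$. Let $G_t=S_t-k+n_tq$. Then $G_t\in[c-1,c]$ for $c=G_{t-1}+1-j_tq$.

In both cases $c\ge G_{t-1}$, the number $c-G_{t-1}-j_tp$ is an integer, and $\mathsf E[G_t\mid\mathcal F_{t-1}]\ge G_{t-1}$. Let $\Phi_t=u_{n_t}(G_t)$ if $n_t\ge0$, and $\Phi_t=0$ otherwise.

We check that $\Phi$ is a supermartingale. The required inequality is trivial if $n_t<0$ or $G_{t-1}\le0$. If $j_t=0$, then $G_t\ge G_{t-1}$ almost surely, and $u_{n_t}$ is non-increasing by Theorem 2. In the remaining case Lemma 5 applies.

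On the event in the statement we have $n_T\ge0$ in (a) and $n_T=0$ in (b), and in both cases $G_T\le0$. So the probability of the event is at most $u_n(G_0)$, which is given by Corollary 1. Let $r\to\infty$. Then $n/r\to\lambda$, and the binomial variables converge to Poisson variables, together with their means. This gives the stated bounds. (If $\lambda$ is an integer, the term $j=\lambda$ in Corollary 1(a) tends to $0$.)

For sharpness in (a), use the bold process with $p=1/r$ and $\lfloor r\lambda\rfloor$ rounds. For (b), use the variables $1-X_t$, where $X$ is the bold process with $q=1/r$ and $\lceil r\lambda\rceil$ rounds. By Corollary 1, the resulting probabilities have the same limits. □

## 8. Conclusion

We have solved the drifting game for continuous hypotheses with an arbitrary edge, and with it the extremal problems behind the Hoeffding and Chernoff bounds for martingales. Our proof uses the fact that every round has the same edge. We do not know the exact value when a different edge is prescribed for each round. Lemma 1(c) suggests that the order of the edges will matter.
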